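# HOW FAR ALIGNMENT TRANSFERS IN SPARSE TARGET CALIBRATION: SHARP BOUNDS FOR EXPONENTIAL FAMILIES UNDER A SHARED SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sparse target calibration, an adapter is aligned with the source domain at a few label levels and must predict at all of them. The existing risk bound charges each unseen level its distance to the nearest calibrated one. We determine how far this can be improved when one unknown Markov kernel produces the shift at every level and the source is a natural exponential family with a positive, mildly regular carrier. If the calibration levels are aligned to Wasserstein accuracy $\varepsilon$, the worst-case change in a bounded Lipschitz loss at an unseen level equals an explicit *blind mass*, up to constants. For natural parameters in general position in dimension $d$, this is the largest mass that the unseen level gives to a set having mass at most $\varepsilon$ at **all but $d$** calibration levels. Then $d+1$ levels make the error vanish with $\varepsilon$, but it is $O(\varepsilon)$ exactly when the unseen parameter has Tukey depth at least $d+1$, which requires $3d+1$ levels. For Gaussian sources we obtain the exact order of the error and the exact low-noise limit of the worst-case risk.

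## 1 INTRODUCTION

A model that predicts a physical quantity often has to move to a new sensor, where labeled data can be collected at only a few levels of that quantity. Anonymous (2026) formalizes this problem and derives the method CaDRA from a robust risk bound. That bound places the target distribution at an unseen level $u$ in a Wasserstein ball around the source distribution, of radius

$$\Delta(a(u))+(L_s+L_t)\,|u-a(u)|. \tag{1}$$

Here $a(u)$ is the nearest calibration level, $\Delta$ is the source–target discrepancy, and $L_s,L_t$ are cross-level Lipschitz constants. No amount of alignment reduces the second term. The accompanying lower bound lets the shift depend on the label.

A sensor, however, acts on the signal without access to its label, and so does an adapter. When the same transformation acts at every level, alignment at one level constrains the others. We ask for the best guarantee that alignment then provides.

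For exponential-family sources, we answer this question with matching lower and upper bounds. In dimension $d$, a transformation can move mass within a region while preserving any $d$ calibrated distributions exactly. Generically, a region is therefore protected only when $d+1$ calibration levels put mass on it. We prove that, up to constants, this is the only obstruction.

Our results, all for a shared shift and the source model of Section 3, are as follows.

- **A sharp replacement for the coverage term.** For every calibration design and every $\varepsilon>0$, the worst-case error is within constant factors of the blind mass (Theorem 1). This determines the worst-case excess risk over bounded Lipschitz heads (Corollary 1).
- **A lower bound on the number of levels.** In general position, an $O(\varepsilon)$ guarantee is equivalent to a Tukey-depth condition. It needs $3d+1$ levels, and that number is attained (Theorem 2).
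- **Exact Gaussian results.** When the error vanishes with $\varepsilon$, it has order $\varepsilon e^{\gamma\sqrt{2\log(1/\varepsilon)}}$ for an explicit distance $\gamma$ (Theorem 3). At low noise we compute the limiting worst-case risk. In general position, its threshold is set by the $(d+1)$-th nearest calibration mean (Theorem 4).

## 2 RELATED WORK

**Coverage in domain adaptation.** Anonymous (2026) assumes only cross-level Lipschitz regularity. Our upper bounds use more structure, while our lower bounds hold despite that structure. Multiple-source and covariate-shift theory compares the target with a source or a mixture of sources (Mansour et al., 2009; Kpotufe & Martinet, 2021). Supervision there is pointwise, so one source with enough mass on a region controls the error on it. Distribution alignment needs $d+1$.

**Identifiability from several distributions.** Khemakhem et al. (2020) identify $d$ sufficient statistics, up to an affine map, from $d+1$ affinely independent natural parameters. Shrestha & Fu (2024) identify invertible translations by matching sufficiently diverse conditionals. Their robust theorem relaxes diversity but keeps exact matching. Botvinick-Greenhouse & Yang (2026) show that more than $2d+1$ generic densities determine a diffeomorphism on a compact $d$-manifold. These are uniqueness theorems for invertible maps. We allow approximate matching and arbitrary kernels, and we determine the sharp error for exponential families.

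**Korovkin theory.** An operator that preserves several densities must preserve others built from their likelihood ratios (Berens & Lorentz, 1974; see also Koashi & Imoto, 2002). The qualitative statement in Theorem 2(i) is in substance an instance of this known principle. Quantitative Korovkin theorems control a tangent approximation through a second-order remainder (Berens & DeVore, 1978), and our upper bound borrows that scheme. Our lower bounds use the detailed-balance move of Metropolis et al. (1953). To our knowledge, the blind-mass formula, the depth criterion, and the Gaussian rate and limit are new.

## 3 PROBLEM FORMULATION

The finite label set $\mathcal C\subset\mathbb R$ is split into nonempty sets $\mathcal A$ of calibration levels and $\mathcal U$ of unseen levels. Operating variables are held fixed. At level $c$, let $P^c$ be the source latent distribution on $\mathbb R^D$ and $Q^c$ the adapted target distribution.

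**Shared shift.** We assume $Q^c=P^cS$ for a single Markov kernel $S$. The kernel combines the domain shift with the adapter, and it may be random or noninvertible.

**Source model.** Each $P^c$ has a finite first moment and a density

$$p_c(z)=h(z)\exp(\langle\mu_c,z\rangle-\psi_c),$$

where the parameters $\mu_c$ are distinct and the carrier $h$ is positive. For some $\kappa\in(0,1]$,

$$h(z+v)h(z-v)\ge\kappa^2h(z)^2\qquad\text{for all }z\text{ and all unit vectors }v. \tag{2}$$

Condition (2) holds for Gaussian carriers, for Gaussian convolutions, and whenever $\log h$ is Lipschitz. The synthetic source of Anonymous (2026) has this form given its operating variable, although the shifts in that experiment are label-dependent.

The kernels aligned to accuracy $\varepsilon$ form the set

$$\mathcal S(\varepsilon)=\{S:\ W_1(P^aS,P^a)\le\varepsilon\text{ for all }a\in\mathcal A\}.$$

Let $\mathcal G$ be the class of 1-Lipschitz functions $g:\mathbb R^D\to[0,1]$. The *transfer modulus* at $u\in\mathcal U$ is

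$$\omega_u(\varepsilon)=\sup_{S\in\mathcal S(\varepsilon)}\ \sup_{g\in\mathcal G}\Big|\int g\,d(P^uS-P^u)\Big|.$$

For a prediction head $H_s$ and weights $\pi_c>0$ summing to one, the full-target risk is $\mathcal R_t=\sum_c\pi_c\,\mathbb E_{Q^c}|H_s(Z)-c|$. The source risk $\mathcal R_s$ has $P^c$ in place of $Q^c$.

A set $B\subseteq\mathcal A$ *spans* $u$ if $\mu_u$ lies in the affine hull of $\{\mu_a:a\in B\}$. Let $d\le D$ be the dimension of the affine hull of $\{\mu_c:c\in\mathcal A\cup\{u\}\}$. These parameters are in *general position* if any $d+1$ of them are affinely independent. In that case, $B$ spans $u$ exactly when $|B|\ge d+1$. We assume general position only where stated.

## 4 SHARP COVERAGE BOUNDS

### 4.1 The Blind Mass

Call a Borel set $E$ *blind* if $\{a\in\mathcal A:P^a(E)>\varepsilon\}$ does not span $u$. Define

$$b_u(\varepsilon)=\sup\{P^u(E):E\text{ is blind}\}.$$

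This quantity is determined by the source and the calibration design.

**Theorem 1** (Sharp transfer modulus)**.** *For every $\varepsilon>0$,*

$$K_1\,b_u(\varepsilon)\le\omega_u(\varepsilon)\le K_2\,b_u(\varepsilon).$$

*The constant $K_2$ depends only on the parameters $(\mu_c)$, and the upper bound does not need (2). The constant $K_1>0$ depends only on $(\mu_c)$ and $\kappa$.*

Appendices A–C contain the proof. The lower-bound kernels move each point by at most one unit. They therefore also satisfy the regularity assumption behind (1), with $L_t$ independent of $\varepsilon$.

**Corollary 1** (Sharp full-target bound)**.** *Fix $L_H>0$ and a bounded open interval containing $\mathcal C$. Let $H_s$ range over the $L_H$-Lipschitz heads with values in that interval. For $0<\varepsilon\le1$,*

$$\sup_{H_s}\ \sup_{S\in\mathcal S(\varepsilon)}(\mathcal R_t-\mathcal R_s)\asymp\sum_{u\in\mathcal U}\pi_u\,b_u(\varepsilon),$$

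*with constants independent of $\varepsilon$.*

### 4.2 When Transfer Is Linear

The natural hope is to delete the second term of (1) and keep a bound linear in the discrepancy. Whether this is possible depends on

$$\gamma_u=\max_{V\subseteq\mathcal A\text{ not spanning }u}\operatorname{dist}\big(\mu_u,\ \operatorname{conv}\{\mu_a:a\in\mathcal A\setminus V\}\big),$$

where the distance to the empty set is infinite. The *Tukey depth* of $\mu_u$ is the least number of calibration parameters in a closed half-space containing $\mu_u$ (Tukey, 1975).

**Theorem 2** (Depth criterion)**.** *As $\varepsilon\to0$:*

*(i) $\omega_u(\varepsilon)\to0$ if and only if $\mathcal A$ spans $u$.*

*(ii) $\omega_u(\varepsilon)=O(\varepsilon)$ if and only if $\gamma_u=0$.*

*(iii) In general position, $\gamma_u=0$ if and only if $\mu_u$ has Tukey depth at least $d+1$. This forces $|\mathcal A|\ge3d+1$. For every $d$, some configuration in general position has $|\mathcal A|=3d+1$ and $\gamma_u=0$.*

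Corollary 1 and Theorem 2 are proved in Appendix D. Lying inside the convex hull of the calibration parameters is thus not enough for linear transfer. In general position, $\mu_u$ must remain inside after any $d$ of them are removed.

## 5 GAUSSIAN SOURCES

### 5.1 Fixed Noise

**Theorem 3** (Gaussian rate)**.** *Let $P^c=\mathcal N(\mu_c,I)$.*

*(i) If $\mathcal A$ spans $u$, then as $\varepsilon\to0$,*
$$\omega_u(\varepsilon)\asymp\varepsilon\exp\big(\gamma_u\sqrt{2\log(1/\varepsilon)}\big).$$

*(ii) If $0<\gamma_u<\infty$, this order is attained by deterministic maps whose Lipschitz constants are bounded by an absolute constant.*

*(iii) For every design,*
$$\sup_{S\in\mathcal S(0)}W_1(P^uS,P^u)=2\operatorname{dist}\big(\mu_u,\operatorname{aff}\{\mu_a:a\in\mathcal A\}\big).$$

The proof is in Appendix E. By part (ii), requiring a deterministic Lipschitz transformation does not restore a linear bound. Part (iii) gives the optimal value of the radius (1) under perfect alignment.

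### 5.2 Low Noise

Now let $P^c=\mathcal N(\mu_c,\sigma^2I)$ with fixed means. Set $\varepsilon_\sigma=\exp(-R^2/2\sigma^2)$, where $R>0$ differs from every $|\mu_u-\mu_a|$. Define

$$Y_u=\Big\{y:\ \exists\,t\ge0\ \ \forall a\in\mathcal A,\ \ \min\{|y-\mu_a|^2+t,\,R^2\}=\min\{|\mu_u-\mu_a|^2,\,R^2\}\Big\}.$$

**Theorem 4** (Exact robust risk)**.** *For every bounded Lipschitz head,*

$$\lim_{\sigma\to0}\ \sup_{S\in\mathcal S(\varepsilon_\sigma)}\mathcal R_t=\sum_{a\in\mathcal A}\pi_a|H_s(\mu_a)-a|+\sum_{u\in\mathcal U}\pi_u\sup_{y\in Y_u}|H_s(y)-u|.$$

*Moreover, $Y_u=\{\mu_u\}$ if and only if $\{a\in\mathcal A:|\mu_u-\mu_a|<R\}$ spans $u$.*

Appendix F gives the proof. Suppose that the means are in general position and $|\mathcal A|\ge d+1$. Let $R_u$ be the distance from $\mu_u$ to its $(d+1)$-th nearest calibration mean. If $R>R_u$, alignment forces $Q^u$ to concentrate at $\mu_u$. If $R<R_u$, almost all of its mass can be displaced by a fixed distance.

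The kernels in the proof change the calibrated distributions by $o(\varepsilon_\sigma)$ in total variation. For $R<R_u$, even $e^{R^2/2\sigma^2}$ samples per calibration level therefore cannot distinguish this displacement from no shift.

## 6 EXAMPLES

**Calibration design.** Take $P^c=\mathcal N(c,1)$ for $c\in\{0,\dots,10\}$, with equal weights and four calibration levels. The coverage score $\sum_u\pi_u|u-a(u)|$ of Anonymous (2026) has minimum $7/11$, attained by $\{1,4,7,9\}$. For this design $\gamma_0=4$, so $\omega_0(\varepsilon)\asymp\varepsilon e^{4\sqrt{2\log(1/\varepsilon)}}$.

Linear transfer requires two calibrated levels on each side of every unseen one. The only such design is $\{0,1,9,10\}$, whose coverage score is $16/11$. As $\varepsilon\to0$, the two criteria rank these designs in opposite orders.

**Exponential tails.** Let $h(z)=e^{-|z|}$ on $\mathbb R$, with all parameters in $(-1,1)$. Order the calibration parameters as $\mu_{(1)}<\dots<\mu_{(k)}$, where $k\ge2$. Then

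$$\omega_u(\varepsilon)\asymp\varepsilon^\alpha,\qquad \alpha=\min\Big\{1,\ \frac{1-\mu_u}{1-\mu_{(k-1)}},\ \frac{1+\mu_u}{1+\mu_{(2)}}\Big\}.$$

To see this, delete one calibration level. If the others surround $\mu_u$, the corresponding blind sets have mass $O(\varepsilon)$. Otherwise the Neyman–Pearson lemma shows that a half-line is optimal, and the tails of $P^c$ beyond $\pm t$ have order $e^{-(1\mp\mu_c)t}$. For instance, calibrating at $\pm0.9$ gives only $\varepsilon^{10/19}$ at the midpoint.

## 7 CONCLUSION

For a shared shift and an exponential-family source, the blind mass determines what alignment can certify. In general position, $d+1$ levels remove the fixed coverage penalty, while a linear bound needs at least $3d+1$. The results concern population discrepancies and worst-case transformations, and the constants in Theorem 1 are not optimized. Smaller classes of transformations, such as diffeomorphisms, may admit better bounds.

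## REFERENCES

Anonymous. Condition coverage in sparse target calibration for domain adaptation. Under review at ICLR 2027, 2026.

H. Berens and R. DeVore. Quantitative Korovkin theorems for positive linear operators on $L_p$-spaces. *Transactions of the American Mathematical Society*, 245, 1978.

H. Berens and G. G. Lorentz. Sequences of contractions of $L^1$-spaces. *Journal of Functional Analysis*, 15, 1974.

J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

D. Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

M. Koashi and N. Imoto. Operations that do not disturb partially known quantum states. *Physical Review A*, 66, 2002.

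S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 49, 2021.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. In *UAI*, 2009.

N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21, 1953.

S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. In *ICLR*, 2024.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, 1975.

---

In the appendices, $K$ denotes a constant that may change between lines. In Appendix B it depends only on $(\mu_c)$. Given a kernel $S$, we write $\Gamma(dz,dy)=dz\,S(z,dy)$.

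For $\varepsilon\le1$, Lyapunov's convexity theorem gives a set of mass $\varepsilon$ under every $P^c$. Such a set is blind, so

$$b_u(\varepsilon)\ge\min\{\varepsilon,1\}. \tag{3}$$

## A ALIGNMENT NEARLY PRESERVES LIKELIHOOD RATIOS

For nonempty $B\subseteq\mathcal A$, put

$$m_B=\min_{a\in B}p_a,\qquad \delta_B(z,y)=\max_{a,b\in B}|\langle\mu_a-\mu_b,\,y-z\rangle|.$$

**Lemma 1.** *There is a function $J(z,y)\ge0$ such that, for every $S\in\mathcal S(\varepsilon)$,*

$$\int J\,d\Gamma\le2\varepsilon\sum_{a,b\in\mathcal A}|\mu_a-\mu_b|, \tag{4}$$

*and, for every $B$ and every $a\in B$,*

$$m_B(z)\min\{1,\delta_B^2\}\le8e\,J(z,y), \tag{5}$$

$$p_a(z)\,\frac{m_B(y)}{p_a(y)}\le8e^2J(z,y)\qquad\text{whenever }\delta_B\ge1. \tag{6}$$

*Proof.* Let $\Lambda(x)=\log(1+e^x)$. For a pair $a,b$, let $s$ and $t$ be the values of $\log(p_a/p_b)$ at $z$ and $y$. Define

$$J_{ab}=(p_a(z)+p_b(z))\,[\Lambda(t)-\Lambda(s)-\Lambda'(s)(t-s)],\qquad J=\sum_{a,b\in\mathcal A}J_{ab}.$$

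Since $\Lambda'(s)=p_a(z)/(p_a(z)+p_b(z))$ and $\Lambda(x)-x=\Lambda(-x)$,

$$J_{ab}=p_a(z)[\Lambda(-t)-\Lambda(-s)]+p_b(z)[\Lambda(t)-\Lambda(s)].$$

The functions $\Lambda(\pm\log(p_a/p_b))$ are $|\mu_a-\mu_b|$-Lipschitz. Integrating and using the two $W_1$ constraints gives (4).

The bracket defining $J_{ab}$ equals $\int_s^t\Lambda''(x)(t-x)\,dx$, and $\Lambda''(x)\ge e^{-|x|}/4$. For any $x_0$ between $s$ and $t$, restrict the integral to a subinterval of length $\min\{1,|t-s|\}$ containing $x_0$. This yields

$$8e\,J_{ab}\ge(p_a(z)+p_b(z))\,e^{-|x_0|}\min\{1,(t-s)^2\}. \tag{7}$$

Taking $x_0=s$ for a pair attaining $\delta_B$ proves (5).

For (6), choose $b\in B$ with $p_b(z)=m_B(z)$, so that $s\ge0$. The left side of (6) is at most $p_a(z)e^{-t_+}$. If $|t-s|\le1$, this is at most $e\,m_B(z)$, and (5) applies. Otherwise use (7) with $x_0=t_+$, which lies between $s$ and $t$. □

## B PROOF OF THE UPPER BOUND IN THEOREM 1

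If $\mathcal A$ does not span $u$, then $b_u=1$ and the bound is trivial. Assume that it does. Put $\ell_a=p_u/p_a$ and $\ell_B=\max_{a\in B}\ell_a=p_u/m_B$. For $M>0$, let

$$G=\{z:\ell_B(z)\le M\text{ for some }B\text{ spanning }u\}.$$

**Lemma 2.** *For every $M>0$, $\ \omega_u(\varepsilon)\le KM\varepsilon+3P^u(G^c)$.*

*Proof.* We write $p_u$ as a combination of calibration densities with varying weights, and bound the resulting remainder by $J$.

*Weights.* For each spanning $B$, fix real numbers $(\lambda^B_a)_{a\in B}$ with $\sum_a\lambda_a^B=1$ and $\sum_a\lambda_a^B\mu_a=\mu_u$. The increments $x_a=\log\ell_a(y)-\log\ell_a(z)=\langle\mu_u-\mu_a,y-z\rangle$ satisfy

$$\sum_{a\in B}\lambda^B_ax_a=0,\qquad |x_a|\le K\delta_B\quad(a\in B). \tag{8}$$

With $B$ and $B'$ ranging over spanning sets, define

$$\theta_B=\min\{1,(1-\log(\ell_B/M))_+\},\qquad \chi_B=\frac{\theta_B}{\max\{1,\sum_{B'}\theta_{B'}\}},\qquad \chi=\sum_B\chi_B.$$

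Each $\log\ell_B$ is a maximum of affine functions, so $\chi_B$ is $K$-Lipschitz. It vanishes where $\ell_B\ge eM$. Also $0\le\chi\le1$, with $\chi=1$ on $G$. Set

$$w_a=\sum_{B\ni a}\lambda_a^B\chi_B\ell_a.$$

In this sum $\ell_a$ can be replaced by $\min\{\ell_a,eM\}$. Hence $w_a$ is bounded by $KM$ and is $KM$-Lipschitz. Moreover, $\sum_aw_ap_a=\chi p_u$.

*Remainder.* Let $\mathcal E(z,y)=\chi(y)p_u(z)-\sum_aw_a(y)p_a(z)$. Then $\mathcal E=\sum_B\chi_B(y)\mathcal E_B$, where

$$\mathcal E_B=p_u(z)-\sum_{a\in B}\lambda_a^Bp_a(z)\ell_a(y)=p_u(z)\Big(1-\sum_{a\in B}\lambda^B_ae^{x_a}\Big).$$

We claim that whenever $\ell_B(y)\le eM$,

$$|\mathcal E_B|\le KMJ(z,y)+p_u(z)\mathbf 1_{G^c}(z). \tag{9}$$

If $\delta_B\le1$, then (8) gives $\ell_B(z)\le KM$. By Taylor's theorem, (8) and (5),

$$|\mathcal E_B|\le Kp_u(z)\delta_B^2\le KM\,m_B(z)\delta_B^2\le KMJ.$$

If $\delta_B>1$, then (6) gives, for $a\in B$,

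$$p_a(z)\ell_a(y)=\ell_B(y)\,p_a(z)\frac{m_B(y)}{p_a(y)}\le KMJ. \tag{10}$$

It remains to bound $p_u(z)$ when $\delta_B>1$ and $z\in G$. Choose a spanning $B'$ with $\ell_{B'}(z)\le M$.

- If $\delta_{B'}>1$, then $p_u(z)\le Mm_{B'}(z)\le KMJ$ by (5).
- If $\delta_{B'}\le1$, then (8) gives $\ell_{B\cup B'}(y)\le KM$. Since $\delta_{B\cup B'}>1$, the argument for (10) applies to $B\cup B'$. For $a\in B'$, we obtain $p_u(z)=e^{-x_a}p_a(z)\ell_a(y)\le KMJ$.

This proves (9). Since $\chi\le1$, the same bound holds for $|\mathcal E|$.

*Integration.* For $g\in\mathcal G$ we have the identity

$$p_u(z)[(\chi g)(y)-(\chi g)(z)]=\sum_ap_a(z)[(w_ag)(y)-(w_ag)(z)]+\mathcal E(z,y)g(y).$$

Each $w_ag$ is $KM$-Lipschitz. Integrating against $\Gamma$ and using (4) and (9),

$$\Big|\int\chi g\,d(Q^u-P^u)\Big|\le KM\varepsilon+P^u(G^c).$$

The case $g=1$ gives $\int(1-\chi)\,dQ^u\le KM\varepsilon+2P^u(G^c)$. Adding these two estimates bounds $\int g\,d(Q^u-P^u)$ from above. Replacing $g$ by $1-g$ bounds it from below. □

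*Proof of the upper bound.* Write $b=b_u(\varepsilon)$, which is positive by (3), and take $M=2b/\varepsilon$. For $z\notin G$, the set $V(z)=\{a:\ell_a(z)\le M\}$ does not span $u$.

Fix a nonspanning $V$ and suppose that $P^u\{z:V(z)=V\}>b$. This event has a subset $E$ with $b<P^u(E)\le2b$. For $a\notin V$ we have $P^a(E)\le P^u(E)/M\le\varepsilon$. Thus $E$ is blind, contradicting the definition of $b$.

It follows that $P^u(G^c)\le2^{|\mathcal A|}b$. Lemma 2 now gives $\omega_u(\varepsilon)\le Kb$. □

## C PROOF OF THE LOWER BOUND IN THEOREM 1

Let $E$ be blind, with $P^u(E)>0$. Singletons do not span $u$, so there is a nonempty nonspanning set $V$ with $P^a(E)\le\varepsilon$ for all $a\in\mathcal A\setminus V$. Fix $a_0\in V$ and put $q=p_{a_0}$.

Let $\tau>0$ be the distance from $\mu_u$ to $\operatorname{aff}\{\mu_a:a\in V\}$. Let $v$ be a unit vector along the perpendicular from $\mu_u$ to this affine hull. Then

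$$\langle\mu_a-\mu_{a_0},v\rangle=0\quad(a\in V),\qquad |\langle\mu_u-\mu_{a_0},v\rangle|=\tau.$$

By (2), every $z$ satisfies $\max\{q(z+v),q(z-v)\}\ge\kappa q(z)$. After possibly replacing $v$ by $-v$, we have $q(z+v)\ge\kappa q(z)$ on a subset of $E$ carrying at least half its $P^u$-mass.

Split this subset into four parts according to whether $\langle v,z\rangle\in[j/2,(j+1)/2)+2\mathbb Z$, for $j=0,1,2,3$. One part $F$ has $P^u(F)\ge P^u(E)/8$, and $\operatorname{dist}(F,F+v)\ge1/2$.

Set $t=\kappa\exp(-\max_{c,c'}|\mu_c-\mu_{c'}|)$. For $z\in F$, let $S$ send $z$ to $z+v$ with probability $t$, and send $z+v$ to $z$ with probability $tq(z)/q(z+v)\le1$. In all other cases the point stays fixed. For every level $c$ and every Lipschitz $g$,

$$\int g\,d(P^cS-P^c)=t\big(1-e^{\langle\mu_c-\mu_{a_0},v\rangle}\big)\int_F[g(z+v)-g(z)]\,p_c(z)\,dz.$$

The prefactor vanishes for $c\in V$ and always has absolute value at most one. Hence the levels in $V$ are preserved exactly, and the other calibration levels satisfy $W_1(P^aS,P^a)\le P^a(F)\le\varepsilon$. So $S\in\mathcal S(\varepsilon)$.

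Taking $c=u$ and $g=\min\{1/2,\operatorname{dist}(\cdot,F)\}$ gives

$$\omega_u(\varepsilon)\ge t(1-e^{-\tau})P^u(E)/16.$$

There are finitely many choices of $V$, so $\tau$ is bounded below. Take the supremum over $E$. □

## D PROOFS OF THE RISK BOUND AND THE DEPTH CRITERION

*Proof of Corollary 1.* Each loss $|H_s-c|$ is a fixed multiple of a member of $\mathcal G$. The upper bound follows from Theorem 1, with (3) absorbing the $O(\varepsilon)$ contribution of the calibration levels.

For the lower bound, fix $u$, $S$ and $g\in\mathcal G$. For a small constant $\eta>0$, the heads $u+\eta g$ and $u-\eta+\eta g$ are admissible, and no other level lies in $[u-\eta,u+\eta]$. At a level $c\ne u$, both losses equal $\operatorname{sign}(u-c)\eta g$ plus a constant. At $u$, they equal $\pm\eta g$ plus a constant. The two excess risks are therefore

$$X\pm\eta\pi_u\int g\,d(Q^u-P^u)$$

for a common number $X$. Replacing $g$ by $1-g$ negates both. One of these four heads has excess risk at least $\eta\pi_u|\int g\,d(Q^u-P^u)|$. Maximize over $g$, $S$ and $u$, and apply Theorem 1. □

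*Proof of Theorem 2.* By Theorem 1, it suffices to study $b_u$.

(i) If $\mathcal A$ does not span $u$, then $b_u=1$. Otherwise every blind set has $P^a(E)\le\varepsilon$ for some $a$. Since $P^u\ll P^a$ for every $a$, we get $b_u(\varepsilon)\to0$.

(ii) For $\bar\mu\in\operatorname{conv}\{\mu_a:a\in\mathcal A\setminus V\}$, convexity of the exponential gives

$$h(z)e^{\langle\bar\mu,z\rangle}\le K\sum_{a\in\mathcal A\setminus V}p_a(z). \tag{11}$$

If $\gamma_u=0$, we may take $\bar\mu=\mu_u$ for every nonspanning $V$. Hence $b_u(\varepsilon)\le K\varepsilon$.

The case $\gamma_u=\infty$ is covered by (i). If $0<\gamma_u<\infty$, take $V$ attaining $\gamma_u$. Projection onto the convex hull gives a unit vector $\theta$ with

$$\langle\theta,\mu_u-\mu_a\rangle\ge\gamma_u\qquad(a\in\mathcal A\setminus V). \tag{12}$$

On the unit ball centered at $t\theta$, these levels satisfy $p_a\le Ke^{-\gamma_ut}p_u$. For fixed $t>0$ and small $\varepsilon$, that ball contains a blind set of $P^u$-mass $\varepsilon e^{\gamma_ut}/K$. As $t$ is arbitrary, $b_u(\varepsilon)/\varepsilon\to\infty$.

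(iii) In general position, $\gamma_u=0$ means that $\mu_u$ stays in the convex hull after deleting any $d$ calibration parameters. By strict separation, this is equivalent to Tukey depth at least $d+1$.

Assume this depth, and identify the affine hull with $\mathbb R^d$ so that $\mu_u=0$. Choose $d-1$ calibration parameters. They are linearly independent, so there are linear forms $f\ne0$ and $f'$ that equal $0$ and $-1$ on them, respectively. By general position, $f$ vanishes at no other calibration parameter.

For small $t>0$, the two half-spaces $\{\pm f+tf'\ge0\}$ exclude the chosen points and contain disjoint sets of the others. Hence $|\mathcal A|\ge2(d+1)+(d-1)=3d+1$.

For attainment, Gale's lemma (Gale, 1956) states that $\mathbb R^d$ contains $2j+d-1$ vectors, counted with multiplicity, such that every open half-space bounded by a hyperplane through the origin contains at least $j$ of them. Take $j=d+1$. By compactness of the sphere, the property survives a small perturbation into general position. □

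## E PROOF OF THE GAUSSIAN RATE

Write $R=\sqrt{2\log(1/\varepsilon)}$ and $\gamma=\gamma_u$. Let $\Phi$ be the standard normal distribution function.

*Proof of Theorem 3(i).* Let $E$ be blind and $V=\{a:P^a(E)>\varepsilon\}$. Choose $\bar\mu$ in the convex hull of the other calibration means with $|\bar\mu-\mu_u|\le\gamma$. By (11), $E$ has mass at most $K\varepsilon$ under $\mathcal N(\bar\mu,I)$. For small $\varepsilon$, the Neyman–Pearson lemma gives

$$P^u(E)\le\Phi(\Phi^{-1}(K\varepsilon)+\gamma).$$

If $\gamma>0$, then (12) shows that the half-space $\{z:\langle\theta,z-\mu_u\rangle\ge-\Phi^{-1}(\varepsilon)-\gamma\}$ is blind. Its $P^u$-mass is $\Phi(\Phi^{-1}(\varepsilon)+\gamma)$. If $\gamma=0$, use (3).

For fixed $K>0$, Mills' ratio gives $-\Phi^{-1}(K\varepsilon)=R+o(1)$ and $\Phi(\Phi^{-1}(K\varepsilon)+\gamma)\asymp\varepsilon e^{\gamma R}$. Theorem 1 completes the proof. □

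*Proof of Theorem 3(ii).* Take $V$ and $\theta$ as in (12). We may assume that $V$ is nonempty, since deleting a point cannot decrease the distance to the convex hull. After a rigid motion, $\mu_u=0$ and all means in $V$ have the same first coordinate $\tau\ne0$. Write $z=(x,\zeta)\in\mathbb R\times\mathbb R^{D-1}$, and let $n$ be the density of $\mathcal N(\tau,1)$.

Put $z_0=(x_0,\zeta_0)=(R-\gamma-1)\theta$. For a small constant $\eta>0$, define $\xi>0$ by

$$p_u(z_0)\,\xi^{D+2}=\eta\,\varepsilon e^{\gamma R}.$$

Since $p_u(z_0)\asymp\varepsilon e^{(\gamma+1)R}$, we have $\xi R\to0$. For small $\varepsilon$, the densities $n$ and $p_c$ therefore vary by at most a factor of two within distance $3\xi$ of $x_0$ and $z_0$, respectively.

Let $Z_s$ be the continuous map that has slopes $3,-3,3$ on the three thirds of $[0,s]$ and is the identity elsewhere. It preserves Lebesgue measure, and $(s,w)\mapsto Z_s(w)$ is Lipschitz. Define

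$$F(x)=\int_{x_0}^x\frac{n(w)}{n(x_0)}\,dw,\qquad s(\zeta)=(\xi-|\zeta-\zeta_0|)_+,\qquad T(x,\zeta)=\big(F^{-1}(Z_{s(\zeta)}(F(x))),\ \zeta\big).$$

The map $T$ is the identity outside the ball of radius $3\xi$ around $z_0$. On this ball $F'\in[1/2,2]$, so $T$ has an absolute Lipschitz constant. On each line with $\zeta$ fixed, it preserves $n(x)\,dx$.

Write $p_a=n(x)f_a(x,\zeta)$. For 1-Lipschitz $g$, this invariance gives

$$\int(g\circ T-g)\,p_a=\int(g\circ T-g)\,n(x)\,[f_a(x,\zeta)-f_a(x_0,\zeta)].$$

For $a\in V$ the integral vanishes, since $f_a$ does not depend on $x$. For the other calibration levels, $\partial_x\log f_a$ is constant, so the integral is at most $Kp_a(z_0)\xi^{D+2}$ in absolute value. By (12), this is at most $K\eta\varepsilon$. Thus $T\in\mathcal S(\varepsilon)$ when $\eta$ is small.

At level $u$, the ratio $p_u/n$ is proportional on each line to $\phi(x)=e^{-\tau(x-x_0)}$. Invariance on that line gives

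$$\int(\phi-\phi\circ T)\,\phi\,n\,dx=\frac12\int(\phi-\phi\circ T)^2\,n\,dx\ge K^{-1}n(x_0)\,s(\zeta)^3.$$

Take $g=\min\{\phi,2\}/(2+2|\tau|)\in\mathcal G$, and note that $\phi\le2$ on the ball. Integrating over $\zeta$,

$$\int(g-g\circ T)\,p_u\ge K^{-1}p_u(z_0)\,\xi^{D+2}=K^{-1}\eta\,\varepsilon e^{\gamma R}.\qquad\square$$

*Proof of Theorem 3(iii).* Let $\bar\mu$ be the projection of $\mu_u$ onto the affine hull of the calibration means. Put $r=|\mu_u-\bar\mu|$ and $\bar P=\mathcal N(\bar\mu,I)$. Every $S\in\mathcal S(0)$ preserves $\bar P$: either $\bar P$ is calibrated, or Theorem 2(i) applies to it as an additional level.

Data processing gives $\mathrm{KL}(P^uS\,\|\,\bar P)\le r^2/2$. The inequality $W_2(Q,\bar P)^2\le2\,\mathrm{KL}(Q\,\|\,\bar P)$ of Talagrand (1996) then gives $W_1(P^uS,\bar P)\le r$. Hence $W_1(P^uS,P^u)\le2r$. Reflection in the affine hull preserves every $P^a$ and attains equality. □

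## F PROOF OF THE EXACT ROBUST RISK

**Geometry of $Y_u$.** Fix $u$. Put $r_b=|\mu_u-\mu_b|$ for $b\in\mathcal A$, and let $V=\{b:r_b<R\}$. If $V$ is empty, then $Y_u=\mathbb R^D$. Otherwise fix $a\in V$ and define

$$t(y)=r_a^2-|y-\mu_a|^2,\qquad f_b(y)=|y-\mu_b|^2+t(y).$$

Each $f_b$ is affine, with $f_b(\mu_u)=r_b^2$ and $p_b/p_a=\exp(-(f_b-r_a^2)/2\sigma^2)$. In this notation,

$$Y_u=\{y:\ t(y)\ge0,\quad f_b(y)=r_b^2\ \ (b\in V),\quad f_b(y)\ge R^2\ \ (b\notin V)\}. \tag{13}$$

This set is compact and convex, and it contains $\mu_u$. The equalities in (13) say that $y-\mu_u$ is orthogonal to $\mu_b-\mu_a$ for all $b\in V$.

If $V$ spans $u$, orthogonality implies $t(y)=-|y-\mu_u|^2$, so $Y_u=\{\mu_u\}$. Otherwise a small step from $\mu_u$ toward its projection on $\operatorname{aff}\{\mu_b:b\in V\}$ stays in $Y_u$. This proves the last assertion of Theorem 4.

Let $N_u=\{z:|z-\mu_u|\le\sqrt\sigma\}$. Then $P^u(N_u)\to1$, and uniformly on $N_u$,

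$$p_b(z)=\exp\big(-(r_b^2+o(1))/2\sigma^2\big),\qquad p_u(z)=\exp(o(\sigma^{-2})). \tag{14}$$

**Upper bound.** Take any kernels $S_\sigma\in\mathcal S(\varepsilon_\sigma)$. At calibration levels, the $W_1$ constraint gives the stated limits. For an unseen level with $V$ nonempty, draw $Z\sim P^u$ and $Y\sim S_\sigma(Z,\cdot)$. It suffices to show that $\operatorname{dist}(Y,Y_u)\to0$ in probability. Fix $\eta>0$.

Consider pairs $(z,y)$ with $z\in N_u$ for which one of the following holds:

- $|f_b(y)-r_b^2|\ge\eta$ for some $b\in V$;
- $f_b(y)\le R^2-\eta$ for some $b\notin V$.

We apply Lemma 1 with natural parameters $\mu_c/\sigma^2$. For these pairs, $\delta_{\{a,b\}}=|f_b(y)-f_b(z)|/2\sigma^2\ge1$ once $\sigma$ is small. In the first case, (5) bounds $J$ below by a constant times $\min\{p_a(z),p_b(z)\}$. In the second, (6) bounds it below by a constant times $p_a(z)\min\{1,p_b(y)/p_a(y)\}$.

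By (14), both cases give $J(z,y)\ge p_u(z)\,\varepsilon_\sigma e^{\eta'/\sigma^2}$ for some fixed $\eta'>0$ and all small $\sigma$. Since $\int J\,d\Gamma\le K\varepsilon_\sigma/\sigma^2$ by (4), these pairs have probability tending to zero.

For the remaining constraint, apply the $W_1$ bound at level $a$ to a radial cutoff with Lipschitz constant $1/\eta$:

$$Q^a\{|y-\mu_a|\ge r_a+2\eta\}\le P^a\{|z-\mu_a|\ge r_a+\eta\}+\varepsilon_\sigma/\eta.$$

The right side is at most $\exp(-(\min\{r_a+\eta,R\}^2-o(1))/2\sigma^2)$. By (14) and $r_a<R$, it still tends to zero after multiplication by $\sup_{N_u}p_u/p_a$. Hence $|Y-\mu_a|\le r_a+2\eta$ with probability tending to one.

These relaxed versions of the constraints in (13) define compact sets that decrease to $Y_u$ as $\eta\downarrow0$. The required convergence follows.

**Lower bound.** For each $u$ with $Y_u\ne\{\mu_u\}$, choose $y_u\in Y_u$ that nearly maximizes $|H_s(y)-u|$.

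When $V$ is nonempty, we can choose $y_u$ on an open segment from $\mu_u$ to another point of $Y_u$. All inequalities in (13) are then strict, because $t$ is strictly concave and $f_b(\mu_u)>R^2$ for $b\notin V$. We can also arrange that the points $y_u$ differ from each other and from every mean.

Put $v_u=y_u-\mu_u$. For small $\sigma$, all the balls $N_u$ and $N_u+v_u$ are disjoint. Let $S_\sigma$ send each $z\in N_u$ to $z+v_u$. If $V$ is nonempty, let it send $z+v_u$ back to $z$ with probability

$$p_a(z)/p_a(z+v_u)=\exp\big(-(t(y_u)+o(1))/2\sigma^2\big)\le1.$$

In all other cases the point stays fixed.

When $V$ is nonempty, the net flow of $P^b$ from $z$ to $z+v_u$ has density

$$p_a(z)\Big[\frac{p_b}{p_a}(z)-\frac{p_b}{p_a}(z+v_u)\Big].$$

For $b\in V$ this vanishes, since $f_b$ is constant along $v_u$. For $b\notin V$, its two terms are $\exp(-(r_b^2+o(1))/2\sigma^2)$ and $\exp(-(f_b(y_u)+o(1))/2\sigma^2)$. Both are $o(\varepsilon_\sigma)$. When $V$ is empty, only the first term occurs.

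All jumps have bounded length, so every calibrated distribution changes by $o(\varepsilon_\sigma)$ in both total variation and $W_1$. Thus $S_\sigma\in\mathcal S(\varepsilon_\sigma)$ for small $\sigma$.

Finally, $P^uS_\sigma$ converges weakly to the point mass at $y_u$ for every moved level, and every other level concentrates at its mean. Letting $|H_s(y_u)-u|$ approach its supremum completes the proof. □
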